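\documentclass[nofootinbib,aps,11pt]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{Proposition}[definition]{Proposition}
\newtheorem{Lemma}[definition]{Lemma}
\newtheorem{Theorem}[definition]{Theorem}
\newtheorem{Corollary}[definition]{Corollary}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cF}{\mathcal{F}}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1}\ }{\hfill$\square$\medskip}

\begin{document}

\title{Exact Multiparty State Merging and a Zero-Error Min-Cut Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the net entanglement that $m$ senders need in order to merge one copy of a quantum state with no error at all, when classical communication may go both ways and borrowed entanglement may be returned. Our necessary and sufficient conditions differ by $2\log m+7$ ebits per sender, in every finite dimension. They give a single-letter zero-error rate region and a min-cut theorem for gathering a correlated source at one node of an entanglement network. Merging one sender at a time can cost $(m+1)/2$ times as much, even with many copies and time-sharing. In the same model we find the error exponent of multiparty merging at all rates outside finitely many hyperplanes. Finally, we characterize exact split-transfer to several receivers when their groups exchange no messages.
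\end{abstract}
\maketitle
\parskip .75ex

\section{Introduction}

Most coding theorems of quantum information theory are statements about approximation. Teleportation \cite{teleport} moves a state perfectly, but the savings that come from knowing the source, beginning with Schumacher compression \cite{Schumacher}, are bought with a small error. State merging \cite{HOW} is the standard example. A sender holding $C$ can hand her share to a receiver holding $B$ for $S(C|B)$ ebits per copy, with a fidelity that tends to one. With $m$ senders, each set $T$ of them must spend a total of at least $S(T|\overline TB)$. Every such rate can be reached by merging one sender at a time and time-sharing between the possible orders.

Dutil and Hayden \cite{DH}, building on work of Berta \cite{Berta}, asked what remains of this theorem when there is only one copy. They let all the senders measure simultaneously and showed (their Theorem 11) that costs $E_1,\dots,E_m$ suffice for error $\epsilon$ if
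\begin{equation}\label{eq:DH}
\sum_{i\in T}E_i\ \ge\ -H_{\min}(\psi^{TR}|\psi^R)+4\log(1/\epsilon)+2m+8
\end{equation}
for all nonempty $T$, where $R$ is the reference system. They conjectured that each min-entropy could be smoothed, and its conditioning operator optimized. Colomer and Winter \cite{CW} later obtained bounds of that kind by a telescoping argument, found independently by Cheng, Gao and Berta \cite{CGB}. Their method avoids simultaneous smoothing, which Collins has since shown to be impossible in general \cite{Collins}. Like eq.~(\ref{eq:DH}), these bounds diverge as $\epsilon\to0$.

Zero error is a different problem, already classically. With one-way communication, coding with side information becomes a graph colouring problem \cite{Wits}, but Orlitsky \cite{Orlitsky} showed that letting the receiver talk can reduce the cost exponentially. For one quantum sender, Yamasaki and Murao \cite{YM} gave exact protocols based on the Koashi--Imoto decomposition, together with a lower bound that those protocols do not meet in general. Lim \cite{Lim} recently showed that two-way communication makes a related task exactly solvable: distinguishing a given number of orthogonal maximally entangled states in large dimension.

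We show that the unsmoothed entropies in eq.~(\ref{eq:DH}) characterize \emph{exact} merging for any number of senders. Without its last three terms, eq.~(\ref{eq:DH}) is necessary. With those terms replaced by $3m+6$, it is sufficient for $\epsilon=0$, provided the receiver may send one round of feedback and the parties may borrow entanglement that they return intact. A min-cut theorem follows. A pure resource state, such as a network of EPR pairs, can asymptotically gather a source at one node without error precisely when its min-entropy across every cut covers the corresponding source entropy.

These results are inherently multipartite. Iterating a single-sender protocol, however good, can overspend by a factor of $(m+1)/2$, and neither many copies nor time-sharing repairs the loss. Nor can compression be separated from routing, as it can in Han's classical theorem for vanishing error \cite{Han}.

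The exact protocol also controls very small errors. We prove a smoothed version of eq.~(\ref{eq:DH}) with no $\log(1/\epsilon)$ term, and deduce the error exponent of two-way multiparty merging, with no critical rate. For comparison, Berta, Cheng and Yao \cite{BCY} determined the exponent for one sender at rates below a critical value.

\textbf{Structure of the paper:} Section~\ref{sec:def} defines the task and states the main theorem. Section~\ref{sec:cond} gives a necessary condition for merging and a condition under which feedback removes all error. Section~\ref{sec:random} meets the second condition with random unitaries. Section~\ref{sec:iid} treats many copies and networks, and Section~\ref{sec:smooth} treats small errors. Examples appear in Section~\ref{sec:examples} and split-transfer in Section~\ref{sec:split}. The appendix collects the facts we quote.

\textbf{Notation:} All systems are finite dimensional and logarithms are to base 2. A set $T\subseteq[m]=\{1,\dots,m\}$ also denotes the system $\bigotimes_{i\in T}C_i$, and $C=C_1\cdots C_m$. We write $E_T=\sum_{i\in T}E_i$. For a vector $\phi$, normalized or not, $\phi^Q$ is the marginal of $\ket\phi\bra\phi$ on $Q$. The maximally entangled state of Schmidt rank $K$ is $\Phi_K$, the maximally mixed state on $A$ is $\tau^A$, and $\|\cdot\|$ is the Euclidean or operator norm. If $\rho$ is normalized and $\sigma$ subnormalized, their purified distance is $P(\rho,\sigma)=(1-\|\sqrt\rho\sqrt\sigma\|_1^2)^{1/2}$. For a bit string $a$, $X^a$ and $Z^a$ are the corresponding products of Pauli operators.

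\section{Definitions and Main Result}\label{sec:def}

Senders $C_1,\dots,C_m$ and a receiver, Bob, share a known pure state $\psi$ on $CBR$. Nobody acts on $R$. We restrict $R$ to the support of $\psi^R$.

\begin{definition}[Merging]
A merging protocol starts with a state $\Phi_{K_i}$ between each sender $i$ and Bob, and applies an LOCC channel. Its target is $\psi$, with $C$ now held by Bob, together with a state $\Phi_{L_i}$ between each sender and Bob. It has \emph{cost} $E=(E_1,\dots,E_m)$ if $\log K_i-\log L_i\le E_i$ for every $i$. Its \emph{error} is the purified distance between output and target, and it is \emph{exact} if the error is zero. We write $\err(\psi,E)$ for the infimum of the error at cost $E$.
\end{definition}

As in \cite{HOW,DH}, only net consumption is charged, so $K_i$ and $L_i$ may both be large. Classical messages may travel in any direction.

The entropies in eq.~(\ref{eq:DH}) will be written
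\begin{equation}
h_T(\psi):=-H_{\min}(\psi^{TR}|\psi^R)=\log\min\{\lambda:\ \psi^{TR}\le\lambda\, I^T\otimes\psi^R\}.
\end{equation}
They are additive under tensor products, and $h_\emptyset=0$. The vector $v=(\psi^R)^{-1/2}\psi$ has $v^{CB}=\Pi$, the projector onto the support of $\psi^{CB}$. Complementary marginals of a vector have the same norm, so
\begin{equation}\label{eq:h}
2^{h_T}=\|v^{TR}\|=\|\Tr_T\Pi\|.
\end{equation}
If $\psi^{CB}$ is classical, this is the largest number of values that $T$ can take once $\overline TB$ is known. In general $h_T$ may be negative.

\begin{Theorem}[Exact $m$-Party State Merging]\label{thm:main}
If $\psi$ can be merged exactly at cost $E$, then
\begin{equation}\label{eq:cut}
E_T\ge h_T(\psi)\qquad\text{for all }T\subseteq[m].
\end{equation}
Conversely, $\psi$ can be merged exactly at cost $E$ whenever
\begin{equation}\label{eq:suff}
\sum_{T\ne\emptyset}2^{(h_T(\psi)+|T|-E_T)/2}<\frac16 .
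\end{equation}
In particular, if $E$ satisfies eq.~(\ref{eq:cut}), then the costs $E_i+2\log m+7$ are achievable. The protocol has three rounds of messages: to Bob, from Bob, and to Bob.
\end{Theorem}

Eq.~(\ref{eq:suff}) also holds if $E_T\ge h_T+3m+6$ for all nonempty $T$, since each term is then at most $2^{-m-3}$.

\section{Conditions for Merging Many Parties Exactly}\label{sec:cond}

\subsection{A necessary condition}

An LOCC channel has Kraus operators $M_x$ that are tensor products over the parties. Write $\Phi_K=\bigotimes_i\Phi_{K_i}$, define $\Phi_L$ likewise, and set
\begin{equation}
W_x=\bra{\Phi_L}M_x\ket{\Phi_K}.
\end{equation}
After identifying Bob's output with $CB$, this is an operator on $CB$.

\begin{Lemma}\label{lem:rank}
For a protocol of cost $E$, let $W=\sum_xb_xW_x$ with $\sum_x|b_x|^2=1$. Then $\Tr_TW^\dag W\le2^{E_T}I$ for every $T\subseteq[m]$. In particular $W^\dag W\le I$.
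\end{Lemma}

\begin{proof}
Let $R'$ be a copy of $CB$, and let $\Omega=\sum_r\ket r\ket r$ be the unnormalized maximally entangled vector between $R'$ and Bob's output. For a unit vector $u$ on $\overline TB$ and a basis $\{t\}$ of $T$,
\begin{equation}
\bra u\Tr_TW^\dag W\ket u=\sum_t\|W\ket{t,u}\|^2=\max_y|\bra\Omega W\ket{y,u}|^2,
\end{equation}
where $y$ ranges over unit vectors on $TR'$. Put $\xi_x=M_x\ket{y,u,\Phi_K}$, so that $\sum_x\|\xi_x\|^2=1$. Consider the cut separating $R'$ and the senders in $T$ from everyone else. Across it, $\xi_x$ has Schmidt rank at most $\prod_{i\in T}K_i$, while every nonzero Schmidt coefficient of $\Omega\otimes\Phi_L$ equals $\prod_{i\in T}L_i^{-1/2}$. Hence
\[
|\bra\Omega W_x\ket{y,u}|=|\langle\Omega\otimes\Phi_L|\xi_x\rangle|\le2^{E_T/2}\|\xi_x\|.
\]
Summing over $x$ with the Cauchy--Schwarz inequality gives $|\bra\Omega W\ket{y,u}|\le2^{E_T/2}$. The last claim is the case $T=\emptyset$.
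\end{proof}

\begin{Proposition}[Compare to the single-sender converses of \cite{YM,ABJT}]\label{prop:converse}
If a protocol has cost $E$ and error $\epsilon$, there is a vector $\phi$ with $\|\phi\|\le1$, $\langle\phi|\psi\rangle=\sqrt{1-\epsilon^2}$ and
\begin{equation}\label{eq:joint}
\phi^{TR}\le2^{E_T}I^T\otimes\psi^R\qquad\text{for all }T\subseteq[m].
\end{equation}
\end{Proposition}

\begin{proof}
We have $1-\epsilon^2=\sum_x|\bra\psi W_x\ket\psi|^2$, so the $b_x$ can be chosen to give $\bra\psi W\ket\psi=\sqrt{1-\epsilon^2}$. Take $\phi=W^\dag\psi$. The marginal of $(\psi^R)^{-1/2}\phi=W^\dag v$ on $\overline TB$ is $\Tr_TW^\dag\Pi W$, which has norm at most $2^{E_T}$ by Lemma~\ref{lem:rank}. Its marginal on $TR$ has the same norm.
\end{proof}

When $\epsilon=0$ we must have $\phi=\psi$, and eq.~(\ref{eq:joint}) becomes eq.~(\ref{eq:cut}).

\subsection{A sufficient condition}

Suppose the senders have replaced their shares by registers $A=A_1\cdots A_m$, and that Bob holds a purification of $AR$. Merging is complete once the state of $AR$ equals
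\[
\omega:=\tau^A\otimes\psi^R .
\]
Indeed, $\omega$ is also purified by $\psi$, with $CB$ in Bob's hands, together with maximally entangled states between the $A_i$ and Bob. He can pass from one purification to the other locally.

The senders cannot usually reach $\omega$ unaided. If they come close in operator norm, however, Bob can steer the remaining correlations into a form that one more bit from each sender destroys. Let each $A_i$ contain a register of $q_i$ qubits. For $s=(s_1,\dots,s_m)$ with $s_i\in\{0,1\}^{q_i}$, write $Z^s=\bigotimes_iZ^{s_i}$, and let $\mathbb E_s$ be the uniform average.

\begin{Proposition}[Compare to Proposition 4 of \cite{DH}]\label{prop:feedback}
Suppose Bob holds a purification of a state $\omega^{1/2}G\,\omega^{1/2}$ on $AR$, where
\begin{enumerate}
\item[(i)] $\mathbb E_s\,Z^sGZ^s=I$, and
\item[(ii)] the largest and smallest eigenvalues of $G$ differ by at most $1$.
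\end{enumerate}
Using one ebit per sender, a message from Bob and a one-bit reply from each sender, the parties can with certainty reach a pure state whose marginal on $AR$ is $\omega$.
\end{Proposition}

\begin{proof}
Define
\begin{equation}
G^{(s)}=I+G-Z^sGZ^s .
\end{equation}
By (ii) each $G^{(s)}$ is positive semidefinite, and by (i) $\mathbb E_sG^{(s)}=G$. By Lemma~\ref{lem:steer}, Bob has a measurement whose outcome $s$ leaves a pure state with marginal $\omega^{1/2}G^{(s)}\omega^{1/2}$ on $AR$. This marginal has unit trace because $Z^s$ commutes with $\omega$. Bob sends $s_i$ to sender $i$.

Let $(-1)^b$ denote the eigenvalue of $Z^{s_i}$. Sender $i$ adds $b$ coherently to her half of an EPR pair, measures that qubit in the computational basis and reports the result. Bob adds the result to his half, which then holds a coherent copy of $b$; this is a coherent bit in the sense of \cite{Harrow}. The global state stays pure, and $AR$ undergoes the pinching $\mathcal P$ onto the joint eigenspaces of $Z^{s_1},\dots,Z^{s_m}$. Since $\mathcal P(Z^sGZ^s)=\mathcal P(G)$, we have $\mathcal P(G^{(s)})=I$. The final marginal is therefore $\omega$.
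\end{proof}

\section{Exact Merging by Random Unitaries}\label{sec:random}

We now construct encodings that satisfy both hypotheses of Proposition~\ref{prop:feedback} and have no net cost.

\begin{Proposition}[Exact One-Shot Merging]\label{prop:oneebit}
If $\eta:=\sum_{T\ne\emptyset}2^{h_T(\psi)/2}\le1/6$, then $\psi$ can be merged exactly at a cost of one ebit per sender.
\end{Proposition}

Consider one sender $j$. Embed $C_j$ in $q\ge1$ qubits, which does not change any $h_T$. Choose unitaries $u_a$ on $\mathbb C^N$, indexed by $a\in\{0,1\}^q$, and let
\[
c_a=u_a\otimes X^a\quad\text{on}\quad A_j=\mathbb C^N\otimes(\mathbb C^2)^{\otimes q},\qquad D_j=\dim A_j .
\]
Since $\Tr c_a^\dag c_b=D_j\delta_{ab}$, the map
\begin{equation}
J_j:\ \ket a\longmapsto(c_a\otimes I)\ket{\Phi_{D_j}}
\end{equation}
is an isometry from $C_j$ to $A_j$ and a register of Bob's.

The parties can implement $J_j$ exactly by consuming $\Phi_{D_j}$. The sender applies $c_a$ to her half, controlled on $C_j$, and measures $C_j$ in the Hadamard basis. Outcome $z$ produces $J_j$ up to the signs $(-1)^{z\cdot a}$. She announces $z$, and both parties apply $Z^z$. This removes the signs, because $Z^zc_aZ^z=(-1)^{z\cdot a}c_a$.

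For an operator $G$ on $C_jQ$ with blocks $G_{ab}=\bra aG\ket b$, put $G^Q=\Tr_{C_j}G$ and
\begin{equation}\label{eq:J}
\cJ_j(G)=\sum_{a,b}c_ac_b^\dag\otimes G_{ab}.
\end{equation}
Applying $J_j$ and tracing out Bob's register takes $G$ to $\cJ_j(G)/D_j$.

The proof of Proposition~\ref{prop:oneebit} rests on the next lemma. The free-group estimate in it is the row and column decomposition used by Haagerup and Pisier \cite{HP}. Its transfer to matrices follows the approach of Haagerup and Thorbj{\o}rnsen \cite{HT}. We write $\mu(\cdot)$ for the smallest eigenvalue.

\begin{Lemma}[Compare to Lemma 10 of \cite{DH}]\label{lem:free}
Given $\delta>0$ and finitely many positive semidefinite operators $G$ on systems $C_jQ$, where $Q$ may depend on $G$, there is one choice of $N$ and of the $u_a$ for which each of them satisfies
\begin{align}
\|\cJ_j(G)\|^{1/2}&\le\|G^Q\|^{1/2}+\|G\|^{1/2}+\delta,\label{eq:a}\\
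\mu(\cJ_j(G))^{1/2}&\ge\mu(G^Q)^{1/2}-2\|G\|^{1/2}-\delta,\label{eq:b}\\
\cJ_j(G)&\le2\,I\otimes G^Q+3\|G\|\,I.\label{eq:c}
\end{align}
\end{Lemma}

\begin{proof}
Fix $G\neq0$ and put $\rho=\|G\|^{1/2}$ and $Y_a=X^a\otimes G^{1/2}(\ket a\otimes I^Q)$. Then $\cJ_j(G)=V^\dag V$ for $V=\sum_au_a^\dag\otimes Y_a$, and
\[
\sum_aY_a^\dag Y_a=I\otimes G^Q,\qquad\sum_aY_aY_a^\dag=I\otimes G\le\rho^2I .
\]

First replace the $u_a^\dag$ by the generators $g_a$ of a free group, acting on its $\ell_2$ space by left multiplication. Let $\pi_a$ project onto the reduced words that begin with $g_a^{-1}$. The $\pi_a$ are mutually orthogonal. So are the ranges of the operators $g_a(I-\pi_a)$, which are spanned by the words that begin with $g_a$. Write $V=V_1+V_2$ with
\[
V_1=\sum_ag_a(I-\pi_a)\otimes Y_a,\qquad V_2=\sum_ag_a\pi_a\otimes Y_a .
\]
The two orthogonality relations give
\[
V_2V_2^\dag=\sum_ag_a\pi_ag_a^\dag\otimes Y_aY_a^\dag\le\rho^2I,\qquad
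V_1^\dag V_1=I\otimes G^Q-\sum_a\pi_a\otimes Y_a^\dag Y_a .
\]
The last sum lies between $0$ and $\rho^2I$. For a unit vector $\xi$ and $\gamma=\bra\xi I\otimes G^Q\ket\xi^{1/2}$, we therefore have $\gamma-\rho\le\|V_1\xi\|\le\gamma$, and so
\begin{equation}
\gamma-2\rho\le\|V\xi\|\le\gamma+\rho .
\end{equation}
In the free group this proves eqs.~(\ref{eq:a}) and (\ref{eq:b}) with $\delta=0$, and eq.~(\ref{eq:c}) with $2$ in place of $3$.

All three statements concern an end of the spectrum of $V^\dag V$ or of $V^\dag V-2I\otimes G^Q$. For independent Haar unitaries these ends converge almost surely to their free values as $N\to\infty$, by Theorem~\ref{thm:CM}. As there are only finitely many $G$, a single realization works for all of them.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:oneebit}]
The senders will apply $J_1,\dots,J_m$ simultaneously, but we choose these maps one after another. Let $G_0=v^{CR}$ and $G_j=\cJ_j(G_{j-1})$. For $T\subseteq\{j+1,\dots,m\}$, let $G_{j,T}$ be the marginal of $G_j$ on $A_1\cdots A_jTR$, and put $n_j(T)=\|G_{j,T}\|^{1/2}$. Then
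\[
G_{j,T}=\cJ_j(G_{j-1,T\cup\{j\}}),\qquad\Tr_{C_j}G_{j-1,T\cup\{j\}}=G_{j-1,T}.
\]
Choose $J_j$ by applying Lemma~\ref{lem:free} to all the operators $G_{j-1,T\cup\{j\}}$ at once. This gives
\begin{align}
n_j(T)&\le n_{j-1}(T)+n_{j-1}(T\cup\{j\})+\delta,\\
\mu(G_{j,\emptyset})^{1/2}&\ge\mu(G_{j-1,\emptyset})^{1/2}-2n_{j-1}(\{j\})-\delta .
\end{align}
Initially $n_0(T)=2^{h_T/2}$ and $G_{0,\emptyset}=I$. With constants depending only on $m$, the first recursion yields
\[
n_j(T)\le\sum_{S\subseteq[j]}2^{h_{S\cup T}/2}+O(\delta).
\]
In particular $\|G_m\|^{1/2}\le1+\eta+O(\delta)$. Sorting nonempty sets by their largest element shows that $\sum_jn_{j-1}(\{j\})\le\eta+O(\delta)$. The second recursion then yields $\mu(G_m)^{1/2}\ge1-2\eta-O(\delta)$. The spectrum of $G_m$ thus has width at most
\[
(1+\eta)^2-(1-2\eta)^2+O(\delta)=6\eta-3\eta^2+O(\delta)\le\tfrac{11}{12}+O(\delta),
\]
which is less than $1$ for small $\delta$.

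After the encoding, the state of $AR$ is $\omega^{1/2}G_m\omega^{1/2}$. Conjugation by $Z^{s_j}$ multiplies the $(a,b)$ term of eq.~(\ref{eq:J}) by $(-1)^{s_j\cdot(a+b)}$. Averaging over $s$ keeps only the terms with $a=b$ for every sender, and these sum to $I^A\otimes v^R=I$. Both hypotheses of Proposition~\ref{prop:feedback} hold, so the parties reach $\omega$ and complete the merging. Sender $j$ has used $\Phi_{D_j}$ and one ebit, and recovers $\Phi_{D_j}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Necessity was shown after Proposition~\ref{prop:converse}. For sufficiency we absorb the costs into the state. Sender $i$ adds to her share one half of a state $\Phi_{k_i}$ shared with Bob. She also prepares $\Phi_{\ell_i}$ locally, adds one half to her share and leaves the other untouched, so that it counts as part of the reference. The enlarged state $\psi'$ satisfies
\begin{equation}\label{eq:absorb}
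h_T(\psi')=h_T(\psi)-\sum_{i\in T}\log(k_i/\ell_i).
\end{equation}
Merging $\psi'$ merges $\psi$, uses up $\Phi_{k_i}$ and leaves $\Phi_{\ell_i}$ shared with Bob. Choose $k_i/\ell_i\le2^{E_i-1}$ close enough to $2^{E_i-1}$ that eq.~(\ref{eq:suff}) implies the hypothesis of Proposition~\ref{prop:oneebit} for $\psi'$. The total cost is $1+\log(k_i/\ell_i)\le E_i$.

Finally, suppose $E$ satisfies eq.~(\ref{eq:cut}). For the costs $E_i+2\log m+7$, the sum in eq.~(\ref{eq:suff}) is at most $\sum_{T\ne\emptyset}(8m)^{-|T|}\le e^{1/8}-1<1/6$.
\end{proof}

\section{Exact Multiparty Merging: I.I.D. Version}\label{sec:iid}

The $h_T$ are additive and the overhead in Theorem~\ref{thm:main} does not grow with the number of copies. The rate region therefore needs no regularization.

\begin{Corollary}[The Zero-Error Rate Region]\label{cor:region}
The states $\psi^{\otimes n}$ can be merged exactly at costs $nr_i+o(n)$ if and only if $r_T\ge h_T(\psi)$ for all $T\subseteq[m]$.
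\end{Corollary}

So far every sender has had her own link to Bob. More generally, let the resource be any pure state $\chi$ shared by the senders and Bob. Relay nodes are simply senders whose share of $\psi$ is trivial. Write $H_{\min}(\chi^T)=-\log\|\chi^T\|$, where $\chi^T$ is the marginal held by the senders in $T$.

\begin{Theorem}[Zero-Error Min-Cut Theorem]\label{thm:network}
The states $\psi^{\otimes n}$ can be merged exactly by LOCC, using $\chi^{\otimes n}$ and $o(n)$ ebits between each sender and Bob, with nothing else borrowed, if and only if
\begin{equation}\label{eq:network}
H_{\min}(\chi^T)\ge h_T(\psi)\qquad\text{for all }T\subseteq[m].
\end{equation}
\end{Theorem}

\begin{proof}
Bob can prepare or discard $\chi$ locally, so merging $\psi$ with the help of $\chi$ is the same task as merging $\psi\otimes\chi$. We have $h_T(\psi\otimes\chi)=h_T(\psi)-H_{\min}(\chi^T)$, and necessity follows from Corollary~\ref{cor:region}.

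Conversely, assume eq.~(\ref{eq:network}) and let $\Delta=\lceil2\log m\rceil+7$. Run the protocol of Theorem~\ref{thm:main}, with $k_i=2^{\Delta-1}$ and $\ell_i=1$, on successive blocks of $n_0$ copies. Each block consumes $\Delta$ ebits per sender and returns the states $\Phi_{D_i}$ exactly, so the next block can reuse them. Teleport the leftover copies. Sender $i$ needs at most
\[
\Delta n/n_0+\log D_i+n_0\log\dim C_i+O(1)
\]
ebits in total. Since $D_i$ depends on $n_0$ but not on $n$, this is $o(n)$ if $n_0$ grows slowly enough.
\end{proof}

When $\chi$ consists of EPR pairs on the edges of a connected graph, $H_{\min}(\chi^T)$ is the number of pairs leaving $T$. The $o(n)$ extra ebits can then be made by entanglement swapping from $o(n)$ further copies of $\chi$. Such a network can therefore gather the source without error, at asymptotic rate one, exactly when every cut has capacity at least $h_T$.

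\section{Smooth Min-Entropies and Small Errors}\label{sec:smooth}

\subsection{A bound that is uniform in the error}

For each nonempty $T$ separately, consider the amount of smoothing needed to satisfy its inequality:
\begin{equation}
\epsilon_T(x)=\min\{P(\psi^{TR},\sigma):\ 0\le\sigma\le2^xI^T\otimes\psi^R,\ \Tr\sigma\le1\}.
\end{equation}
We write $E+\Delta$ for the cost obtained by adding $\Delta$ to every component.

\begin{Theorem}[Compare to Conjecture 12 of \cite{DH} and to \cite{CW}]\label{thm:smooth}
For every $\psi$ and $E$,
\begin{equation}
\err(\psi,E)\ge\max_{T\ne\emptyset}\epsilon_T(E_T),\qquad
\err(\psi,E+4m+10)\le4\cdot5^m\max_{T\ne\emptyset}\epsilon_T(E_T).
\end{equation}
\end{Theorem}

Each set $T$ comes with its own smoothed state. We combine these states in pairs as the senders encode, until only one is left.

\begin{proof}
The first inequality follows from Proposition~\ref{prop:converse} with $\sigma=\phi^{TR}$.

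For the second, let $\epsilon$ be the maximum. After enlarging Bob's system, Uhlmann's theorem gives vectors $\phi_T$ with $\|\psi-\phi_T\|\le\sqrt2\epsilon$ and $\phi_T^{TR}\le2^{E_T}I\otimes\psi^R$. Put $\phi_\emptyset=\psi$. Absorb the costs $\lceil E_i\rceil$ as in eq.~(\ref{eq:absorb}), attaching the same maximally entangled states to every $\phi_T$. We may then assume that $\phi_T^{TR}\le I\otimes\psi^R$, and it suffices to merge at cost $4m+9$ per sender.

\emph{Step 1: combining the smoothed vectors.} Let $\psi_j=J_j\cdots J_1\psi$, $R_j=A_1\cdots A_jR$ and $\omega_j=\tau^{A_1\cdots A_j}\otimes\psi^R$. We choose the $J_j$ inductively so that for every $T\subseteq\{j+1,\dots,m\}$ there is a vector $\phi_{j,T}$ with
\begin{equation}\label{eq:induct}
\phi_{j,T}^{TR_j}\le7^j\,I^T\otimes\omega_j,\qquad\|\psi_j-\phi_{j,T}\|\le5^j\sqrt2\epsilon .
\end{equation}
This holds for $j=0$. Assume it for $j-1$, and write $g=7^{j-1}$, $\beta=5^{j-1}\sqrt2\epsilon$ and $Q=TR_{j-1}$. Set
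\[
\phi=\phi_{j-1,T\cup\{j\}},\qquad\xi=\phi-\phi_{j-1,T}.
\]
Then $\|\xi\|\le2\beta$ and $\phi^Q\le2g\,I\otimes\omega_{j-1}+2\xi^Q$. The operator $\omega_{j-1}^{-1/2}\phi^{C_jQ}\omega_{j-1}^{-1/2}$ has norm at most $g$. Choose $J_j$ so that eq.~(\ref{eq:c}) holds for these operators, for all $T$ at once. We obtain
\begin{equation}
(J_j\phi)^{TR_j}\le\tau^{A_j}\otimes\bigl(2\phi^Q+3g\,I\otimes\omega_{j-1}\bigr)\le7g\,I\otimes\omega_j+4\,\tau^{A_j}\otimes\xi^Q .
\end{equation}
The last term has trace at most $16\beta^2$. By Lemma~\ref{lem:split}, there is a vector $\phi_{j,T}$ within $4\beta$ of $J_j\phi$ whose marginal is at most $7g\,I\otimes\omega_j$. Since $J_j$ is an isometry, $\|\psi_j-J_j\phi\|\le\beta$. This proves eq.~(\ref{eq:induct}).

\emph{Step 2: repairing the reference.} Now let $\phi=\phi_{m,\emptyset}$ and $\xi=\psi_m-\phi$. The bound on $\phi^{AR}$ involves $\psi^R$, whereas Theorem~\ref{thm:main} needs a bound in terms of the state's own marginal. Let $\zeta$ purify $\tau^A\otimes\xi^R$ on a new orthogonal summand of Bob's space, and set $\theta=\phi+\zeta$. Then $\theta^R=\phi^R+\xi^R\ge\frac12\psi^R$, and so
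\begin{equation}
\theta^{AR}=\phi^{AR}+\tau^A\otimes\xi^R\le(2\cdot7^m+1)\,\tau^A\otimes\theta^R\le2^{3m+1}\,\tau^A\otimes\theta^R .
\end{equation}
Regard the $A_i$ as the senders' shares of the normalized vector $\hat\theta$. Taking partial traces shows that the costs $3m+1-\log D_i$ satisfy eq.~(\ref{eq:cut}) for $\hat\theta$. Moreover,
\[
P(\psi_m,\hat\theta)\le\|\psi_m-\theta\|=\sqrt2\|\xi\|\le2\cdot5^m\epsilon .
\]

\emph{Step 3: the protocol.} The parties apply the $J_i$, at cost $\log D_i$, and then run the exact protocol for $\hat\theta$. By monotonicity and the triangle inequality, this merges $\psi_m$ with error at most $2P(\psi_m,\hat\theta)\le4\cdot5^m\epsilon$. Bob then inverts the $J_i$. The cost per sender is $3m+2\log m+8\le4m+9$.
\end{proof}

\subsection{The error exponent}

Let $\widetilde D_\alpha(\rho\|\sigma)=\frac1{\alpha-1}\log\Tr\bigl(\sigma^{\frac{1-\alpha}{2\alpha}}\rho\,\sigma^{\frac{1-\alpha}{2\alpha}}\bigr)^\alpha$ be the sandwiched R\'enyi divergence, and define
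\begin{equation}
e_T(x)=\frac12\sup_{t>0}\ t\,\bigl[x-\widetilde D_{1+t}(\psi^{TR}\|I^T\otimes\psi^R)\bigr].
\end{equation}

\begin{Corollary}\label{cor:exponent}
If the rates $r=(r_1,\dots,r_m)$ satisfy $r_T\ne h_T(\psi)$ for all nonempty $T$, then
\begin{equation}
\lim_{n\to\infty}-\frac1n\log\err(\psi^{\otimes n},nr)=\min_{T\ne\emptyset}e_T(r_T),
\end{equation}
where both sides may be infinite.
\end{Corollary}

\begin{proof}
By Theorem~\ref{thm:LYH}, the quantity $\epsilon_T(nx)$ for $\psi^{\otimes n}$ has exponent $e_T(x)$ whenever $x\ne h_T$. The first inequality of Theorem~\ref{thm:smooth} then bounds the upper limit by $\min_Te_T(r_T)$. The overhead in the second inequality is independent of $n$, so the lower limit is at least $\min_Te_T(r_T-\delta)$ for every small $\delta>0$. Each $e_T$ is a supremum of increasing continuous functions and hence is continuous from the left. Let $\delta\to0$.
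\end{proof}

\section{Worked Examples}\label{sec:examples}

Our first three examples come from one family. Given a collection $\cF$ of nonempty sets of senders and positive integers $d_S$, let
\begin{equation}
\ket\psi=\sum_{S\in\cF}\frac1{\sqrt{|\cF|\,d_S}}\sum_{x=1}^{d_S}\ket{S,x}^R\ket S^B\bigotimes_{i\in S}\ket x^{C_i}\bigotimes_{i\notin S}\ket0^{C_i}.
\end{equation}
Bob knows which senders hold $x$, but not its value. By eq.~(\ref{eq:h}), $2^{h_T}$ is the largest $d_S$ with $S\in\cF$ and $S\subseteq T$, or $1$ if there is no such $S$.

\subsection{Merging one sender at a time}

Let $\cF$ contain all nonempty sets, with $d_S=d^{|S|}$. Then $h_T=|T|\log d$, so a rate of $\log d$ per sender is achievable, for a total of $m\log d$.

Suppose instead that the senders merge exactly and in turn, with those still waiting treated as part of the reference, as in Proposition 13 of \cite{DH}. If $U$ is the set of senders not yet merged, the next one has $d^{|U|}$ possible values when Bob's label is $U$. By eq.~(\ref{eq:cut}) for one sender, she pays at least $|U|\log d$. The total is at least $\frac12m(m+1)\log d$ in every order. This bound is additive over copies, so it also holds under time-sharing. The loss is a factor of $(m+1)/2$.

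\subsection{Routing}

Take $k$ sources, let $\cF$ consist of their singletons, and let $d_S=d$. Join each source to a relay, and the relay to Bob, by $\log d$ ebits. Every $h_T$ is at most $\log d$, so this network suffices by Theorem~\ref{thm:network}. A scheme that first routes ebits from each source to Bob needs $\log d$ of them per source, and hence $k\log d$ on the last edge.

\subsection{The exponential factor in Theorem~\ref{thm:smooth}}

Let $m=4t$, let $\cF$ contain the sets of size $2t$, and take $d_S=d^{3t}$ and $E_i=\log d$. If $|T|\ge3t$, then $\epsilon_T(E_T)=0$. Otherwise, delete from $\psi$ the labels $S\subseteq T$, which form a fraction at most $(3/4)^{2t}$ of $\cF$. What remains has marginal at most $I^T\otimes\psi^R$. Hence $\epsilon_T(E_T)\le\sqrt2(3/4)^t$ for every $T$.

Now take any protocol of cost $E+\Delta$, and let $\phi$ be the vector of Proposition~\ref{prop:converse}. The component $\psi_S$ of $\psi$ with label $S$ is $|\cF|^{-1/2}$ times a product of unit vectors, one of which, $\gamma_S$, lives on $SR$. Eq.~(\ref{eq:joint}) for the set $S$ gives
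\[
|\langle\psi_S|\phi\rangle|^2\le\frac{\bra{\gamma_S}\phi^{SR}\ket{\gamma_S}}{|\cF|}\le\frac{2^{2t\Delta}d^{2t}}{|\cF|^2d^{3t}} .
\]
Summing over $S$, the fidelity is at most $2^{t\Delta}d^{-t/2}$, which vanishes as $d\to\infty$. So with any overhead independent of the dimension, the factor in Theorem~\ref{thm:smooth} must be exponential in $m$. For the same reason, Conjecture 12 of \cite{DH} cannot hold literally, with the same $\epsilon$ for the smoothing and the error.

\subsection{The need for feedback}

Consider the coherent version of Orlitsky's league problem \cite{Orlitsky},
\[
\ket\psi\propto\sum_y\sum_{x\in y}\ket x^C\ket y^B\ket{x,y}^R,
\]
where $y$ ranges over the two-element subsets of $[d]$. Here $h_{\{1\}}=1$. In a one-way exact protocol for $n$ copies, each Kraus operator $\sum_x\bra x\otimes M_x$ of the sender must leave her output maximally mixed and decoupled from an unchanged $R$. Any two strings $x,x'\in[d]^n$ are compatible with a common value of Bob's register. The $L\times K$ matrices $M_x$ must therefore satisfy $M_xM_{x'}^\dag=c\,\delta_{xx'}I$, with $c>0$ for some outcome. This forces $K\ge d^nL$. Feedback thus lowers the rate from $\log d$ to $1$.

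\section{A Variant of Merging: Exact Split Transfer}\label{sec:split}

In a split-transfer \cite{DH}, the senders are partitioned into groups $\mathcal G_1,\dots,\mathcal G_k$. Group $g$ must merge to its own receiver $B_g$, with whom its members share entanglement. Let $\Pi_g$ project onto the support of $\psi^{\mathcal G_gB_g}$. We call a protocol \emph{separated} if it is a tensor product of LOCC channels, one for each group together with its receiver. The protocols of \cite{DH} are of this kind.

\begin{Theorem}[Compare to Proposition 18 of \cite{DH}]
If a separated protocol performs an exact split-transfer at cost $E$, then
\begin{equation}\label{eq:splitcond}
E_T\ge\log\|\Tr_T\Pi_g\|\qquad\text{for all }g\text{ and all }T\subseteq\mathcal G_g .
\end{equation}
Conversely, if eq.~(\ref{eq:splitcond}) holds, there is an exact separated protocol in which each sender $i\in\mathcal G_g$ has cost $E_i+2\log|\mathcal G_g|+7$.
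\end{Theorem}

\begin{proof}
For sufficiency, apply Theorem~\ref{thm:main} to each group, with all other systems as the reference. Each of these protocols relocates the state without changing it, and they act on disjoint systems, so they can run together.

For necessity, fix $g$. Let $W_x$ be the operators of Section~\ref{sec:cond} for this group, and let $W'_y$ be those for the other groups combined. Exactness gives $(W_x\otimes W'_y)\psi=b_{xy}\psi$ with $\sum_{x,y}|b_{xy}|^2=1$, and hence $\sum_x\|W_x\psi\|^2=1$. Choose $y$ with some $b_{xy}\ne0$. Comparing Schmidt ranks shows that $W'_y$ is injective on the support of the other groups' marginal. The vectors $W_x\psi$ are therefore all parallel, and a unit linear combination $W$ of the $W_x$ has $\|W\psi\|=1$. Since $W^\dag W\le I$, this forces $W^\dag W\ge\Pi_g$. Lemma~\ref{lem:rank} now gives eq.~(\ref{eq:splitcond}).
\end{proof}

\section{Discussion}

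We have found that the entropies of eq.~(\ref{eq:DH}) measure the cost of exact multiparty merging, up to $O(\log m)$ ebits per sender. Two ingredients were needed. Random unitaries decouple all the senders in operator norm, with no loss that depends on the dimension. The receiver's measurement then turns this approximate decoupling into exact decoupling. Simultaneous encoding, which in the usual i.i.d. setting can be replaced by time-sharing, gives strictly better rates at zero error.

Several questions remain. We do not know whether the overhead per sender must grow with $m$. We have not bounded the entanglement borrowed in one shot or in Corollary~\ref{cor:exponent}, although Theorem~\ref{thm:network} shows that a sublinear amount is enough for the zero-error rates. Finally, our converse for split-transfer assumes that no messages pass between the groups. It would be interesting to find the exact costs when the receivers are allowed to help each other.

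\appendix
\section{Miscellaneous Facts}

\begin{Lemma}[Steering \cite{HJW}]\label{lem:steer}
If $\varphi$ is a pure state on $QB$ and $\varphi^Q=\sum_s\sigma_s$ with $\sigma_s\ge0$, there is a POVM $\{N_s\}$ on $B$ such that $(N_s^{1/2}\varphi)^Q=\sigma_s$ for all $s$.
\end{Lemma}

The next lemma is a variant of a smoothing argument of Datta and Renner \cite{DR}.

\begin{Lemma}\label{lem:split}
If $\phi^Q\le M+M'$ with $M,M'\ge0$, then $\phi=\phi_1+\phi_2$ with $\phi_1^Q\le M$ and $\|\phi_2\|^2\le\Tr M'$.
\end{Lemma}

\begin{proof}
Take $\phi_1=M(M+M')^{-1}\phi$ and $\phi_2=M'(M+M')^{-1}\phi$, with the inverse taken on the support. Then $\phi_1^Q\le M(M+M')^{-1}M\le M$, and likewise $\phi_2^Q\le M'$.
\end{proof}

\begin{Theorem}[Strong Convergence \cite{CM}]\label{thm:CM}
Let $u_1,\dots,u_d$ be independent Haar unitaries of size $N$, and let $g_1,\dots,g_d$ be the generators of the free group in its left regular representation. For every polynomial $p$ in these variables and their adjoints, with matrix coefficients of fixed size, $\|p(u)\|\to\|p(g)\|$ almost surely as $N\to\infty$.
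\end{Theorem}

The case of matrix coefficients follows from the scalar case, because an injective $*$-homomorphism of $C^*$-algebras is completely isometric. If $p$ is self-adjoint, applying the theorem to $tI\pm p$ for large $t$ shows that both ends of its spectrum converge.

\begin{Theorem}[{\cite[Theorem 1]{LYH}}]\label{thm:LYH}
Let $\rho$ be a state whose support lies in that of $\sigma\ge0$, and let $x\ne\log\min\{\lambda:\rho\le\lambda\sigma\}$. Let $\epsilon_n$ be the least purified distance from $\rho^{\otimes n}$ to a subnormalized state bounded above by $2^{nx}\sigma^{\otimes n}$. Then
\[
\lim_{n\to\infty}-\frac1n\log\epsilon_n=\frac12\sup_{t>0}\ t\,\bigl[x-\widetilde D_{1+t}(\rho\|\sigma)\bigr].
\]
\end{Theorem}

\end{document}
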